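# ON THE ADMISSIBILITY OF THE BEST INVARIANT PROCEDURES FOR ESTIMATING A CUMULATIVE DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

## 1. Summary

Aggarwal found the best invariant estimators of a continuous distribution function $F$ from $n$ observations under the losses $\int|F-\hat F|^r\,dF$ and $\int|F-\hat F|^r/[F(1-F)]\,dF$, for various integers $r$. We decide their admissibility for every real $r\ge1$ and every $n\ge1$. The first is never admissible, and the second is admissible exactly when $n\le2$. In each inadmissible case we construct a nondecreasing estimator with strictly smaller risk at every continuous $F$.

Two further results allow a general positive weight $w(F)$. For squared error and any integrable weight, the best invariant estimator is inadmissible when $n\ge3$, and 3 cannot be replaced by 2. If $u(1-u)w(u)$ is integrable, it is inadmissible for all large $n$ under any convex error function which vanishes at zero and is positive and continuously differentiable elsewhere.

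## 2. Introduction

Let $X_1,\dots,X_n$ be independent observations from an unknown continuous cumulative distribution function (c.d.f.) $F$. An estimator $\hat F(t)$ is a Borel function of $t$ and the sample, possibly randomized. Its risk $R(F,\hat F)$ is the expectation of

$$L(F,\hat F)=\int_{-\infty}^{\infty}\rho\big(F(t)-\hat F(t)\big)\,w(F(t))\,dF(t).\tag{1}$$

The following assumptions hold throughout.

- The function $\rho$ is convex, $\rho(0)=0$, and $\rho$ is positive and continuously differentiable away from 0.
- The weight $w$ is positive and measurable on $(0,1)$, and $\int_0^1u(1-u)w(u)\,du<\infty$.

We write $\psi=\rho'$, with $\psi(0)=0$. When $\rho(z)=|z|^r$ we divide the loss by $r$, so that $\psi(z)=|z|^{r-1}\operatorname{sgn}z$.

As observed in [1], an invariant estimator takes a constant value $c_j$ at those $t$ for which exactly $j$ observations are $\le t$. Its risk is $\sum_j\binom nj\int_0^1\rho(u-c_j)f_j(u)\,du$, where

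$$f_j(u)=u^j(1-u)^{n-j}w(u).$$

Call $j$ *free* if $f_j$ is integrable, as it always is for $0<j<n$. For free $j$ the best $c_j$ is the unique number in $(0,1)$ such that

$$\int_0^1\sigma_j(u)\,du=0,\qquad \sigma_j(u)=\psi(u-c_j)f_j(u).\tag{2}$$

If $0$ or $n$ is not free, finite risk requires $c_0=0$ or $c_n=1$ respectively. From now on $c_j$ denotes these best values, $\hat F_0$ the resulting estimator, and $R_0$ its constant risk. Since $f_{j+1}/f_j$ is strictly increasing, (2) gives $c_0<\dots<c_n$.

Much is known about the minimax property of $\hat F_0$ among all estimators; see Yu and Chow [14], Yu [12], and Jafari Jozani, Leblanc and Marchand [6]. The admissibility results that I know for the loss (1) all concern $\rho(z)=z^2$. Read [8] improved on $\hat F_0$ at each fixed $F$ for $n$ large, depending on $F$. Brown [2] proved inadmissibility for $w=1$. For $w=u^\alpha(1-u)^\beta$, Yu [9] proved it in four cases:

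- $n\ge1$, $-1<\alpha,\beta\le0$ and $\alpha+\beta\ge-1$;
- $n\ge1$ and $-1<\alpha=\beta\le-\frac12$;
- $n\ge2$ and $\{\alpha,\beta\}=\{-1,0\}$;
- $n\ge3$ and $\alpha=\beta=-1$.

For the last weight $\hat F_0$ is the sample c.d.f., which Yu [10] showed to be admissible when $n\le2$. He returned to the subject in [13]. I have not been able to consult that paper, and so claim no priority for results confined to squared error with power weights.

The present paper removes the restriction to squared error and the restriction to power weights. We say that $\hat F$ *improves $\hat F_0$ everywhere* if it takes values in $[0,1]$ and $R(F,\hat F)<R_0$ for every continuous $F$. Such an estimator is minimax whenever $\hat F_0$ is. Section 3 finds one for the general loss (1) and large $n$. Sections 4 to 6 give the complete answer for Aggarwal's two classes of losses. Section 7 treats squared error with a general weight. We do not claim that the improved estimators are themselves admissible.

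Below, $0<p<1$ and $q=1-p$. The letters $C$ and $\eta$ denote positive constants which do not depend on $p$.

## 3. The loss function $\int\rho(F-\hat F)\,w(F)\,dF$, where $\rho$ is convex

We modify $\hat F_0$ according to the positions of $t$ and of the observations relative to a fixed point. This device is due to Brown [2] and was also used in [9]. The following lemma reduces its use to a first-order calculation.

For each free $j$ choose polynomials

$$A_j(x)=\sum_{m=1}^{j}a_{jm}x^m,\qquad B_j(x)=\sum_{m=1}^{n-j}b_{jm}x^m,$$

not all of them zero. Polynomials which are not specified are understood to be zero. Put

$$K_j(p,u)=\begin{cases}A_j(p/u),&u>p,\\ B_j\big(q/(1-u)\big),&u<p.\end{cases}$$

Define $K_j^*$ in the same way from the absolute values of the coefficients, and let

$$G(p)=\sum_j\int_0^1K_j(p,u)\sigma_j(u)\,du,\qquad H(p)=\sum_j\int_0^1K_j^*(p,u)f_j(u)\,du.\tag{3}$$

**Lemma 3.1.** *If $G\ge\eta H$ on $(0,1)$ for some $\eta>0$, then some estimator improves $\hat F_0$ everywhere. If also $A_j(1)\ge B_j(1)$ for all $j$, it can be taken nondecreasing in $t$.*

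**Proof.** Fix a real $z$. Let $J$ and $M$ be the numbers of observations $\le t$ and $\le z$ respectively. When $J=j$, put

$$D_z(t)=\binom nj^{-1}\times\begin{cases}\sum_m a_{jm}\binom Mm\big/\binom jm,&t\ge z,\\[4pt] \sum_m b_{jm}\binom{n-M}m\big/\binom{n-j}m,&t<z.\end{cases}\tag{4}$$

Then $|D_z|\le C$. If $F(z)$ is 0 or 1, then almost surely $D_z(t)=0$ for $F$-almost all $t$.

Otherwise let $p=F(z)$ and $u=F(t)$. Given $J=j$, the variable $M$ is binomial $(j,p/u)$ if $u>p$, and $n-M$ is binomial $(n-j,q/(1-u))$ if $u<p$. Hence

$$E[D_z(t);J=j]\,w(u)=K_j(p,u)f_j(u),\qquad E[|D_z(t)|;J=j]\,w(u)\le K_j^*(p,u)f_j(u).$$

Put $\omega_\varepsilon(y)=\psi(y+C\varepsilon)-\psi(y-C\varepsilon)$. Convexity of $\rho$ gives

$$R(F,\hat F_0+\varepsilon D_z)-R_0\le-\varepsilon G(p)+\varepsilon\sum_j\int_0^1\omega_\varepsilon(u-c_j)K_j^*(p,u)f_j(u)\,du.\tag{5}$$

We show that the last sum is $o(1)H(p)$ as $\varepsilon\to0$, uniformly in $p$. The function $\omega_\varepsilon$ is bounded on $[-1,1]$, and its supremum over $C\varepsilon<|y|\le1$ tends to zero. It remains to consider the set $|u-c_j|\le C\varepsilon$. This set contributes nothing to $\int_p^1(p/u)^mf_j\,du$ if $p\ge c_j+C\varepsilon$. Otherwise, for small $\varepsilon$, it contributes at most the fraction

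$$\int_{|u-c_j|\le C\varepsilon}u^{-m}f_j\,du\Big/\int_{(1+c_j)/2}^1u^{-m}f_j\,du,$$

which tends to zero. The terms coming from $B_j$ are treated in the same way. Thus, for a small $\varepsilon$ independent of $F$ and $z$, the right side of (5) is at most $-\frac12\varepsilon\eta H(p)<0$.

For small $\varepsilon$ the values of $\hat F_0+\varepsilon D_z$ lie in $[0,1]$ and its jumps at the observations are positive. Its only other possible jump is at $z$, and has the sign of $A_M(1)-B_M(1)$.

Finally let $z_1,z_2,\dots$ enumerate the rationals, and take

$$\hat F=\hat F_0+\varepsilon\sum_{i\ge1}2^{-i}D_{z_i}.$$

Every continuous $F$ has $0<F(z_i)<1$ for some $i$. Convexity therefore gives $R(F,\hat F)<R_0$. ∎

**Theorem 3.1.** *For every $\rho$ and $w$ as in Section 2 there is an $n_0$ such that, for all $n\ge n_0$, a nondecreasing estimator improves $\hat F_0$ everywhere.*

**Proof.** Let $v$ take the two values $\frac13$ and $\frac23$, and put

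$$g_{1/3}(p)=pq(37-63p),\qquad g_{2/3}(p)=pq(63p-26).$$

Their sum is $11pq$. Direct integration shows that, for both values of $v$,

$$v\int_0^vg_v(p)\frac{dp}{p}+(1-v)\int_v^1g_v(p)\frac{dp}{q}=0.\tag{6}$$

Fix $v$ and define the cubic polynomials

$$A(x)=-v\int_0^xg_v(vy)\frac{dy}y,\qquad B(x)=(1-v)\int_0^xg_v\big(1-(1-v)y\big)\frac{dy}y.$$

By (6), $A(1)=B(1)$. The corresponding kernel $K(p,u)$ is therefore continuous in $u$, and

$$\frac{\partial K}{\partial u}=\frac vu\,g_v\Big(\frac{vp}u\Big)\quad(u>p),\qquad \frac{\partial K}{\partial u}=\frac{1-v}{1-u}\,g_v\Big(1-\frac{(1-v)q}{1-u}\Big)\quad(u<p).$$

It follows that

$$\Big|\frac{\partial K}{\partial u}\Big|\le\frac{Cpq}{u^2(1-u)^2},\qquad \lim_{u\to v}\ \sup_{p\ne u}\frac1{pq}\Big|\frac{\partial K}{\partial u}-g_v(p)\Big|=0.\tag{7}$$

Let $n\ge9$, $j=\lfloor nv\rfloor$, and $S_j(u)=\int_u^1\sigma_j=-\int_0^u\sigma_j$. Then $S_j\ge0$, because $\sigma_j$ is first negative and then positive. Also

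$$I_j=\int_0^1S_j\,du=\int_0^1(u-c_j)\sigma_j\,du\ge\int_0^1\rho(u-c_j)f_j\,du.$$

Let $\ell(u)=u^v(1-u)^{1-v}$, whose only maximum is at $v$. For small $\delta>0$, the integral $\int_{|u-v|<\delta}\rho(u-c)w\,du$ has a positive minimum over $c\in[0,1]$. Hence $\liminf I_j^{1/n}\ge\ell(v)$.

On the other hand, the two formulas for $S_j$ give, for $|u-v|\ge\delta$,

$$\frac{S_j(u)}{u^2(1-u)^2}\le C\sup_{|y-v|\ge\delta}y^{j-3}(1-y)^{n-j-3},$$

with $C$ independent of $n$. The $n$th root of the right side tends to $\max_{|y-v|\ge\delta}\ell(y)<\ell(v)$, so the right side is $o(I_j)$. Integrating by parts and using (7), we obtain

$$\frac1{I_j}\int_0^1K\sigma_j\,du=\frac1{I_j}\int_0^1\frac{\partial K}{\partial u}S_j\,du=g_v(p)+o(1)\,pq$$

as $n\to\infty$, uniformly in $p$.

Take $A_j=A/I_j$ and $B_j=B/I_j$ for each of the two indices $j$. For large $n$ we then have $G\ge pq$. Moreover $K_j^*\le C_n\,pq/[u(1-u)]$, so $H/(pq)$ is bounded for each such $n$. Lemma 3.1 applies. ∎

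## 4. The loss function $\int|F-\hat F|^r\,dF$, where $1\le r\le2$

Here $w=1$ and $c_{n-j}=1-c_j$. It is enough to alter the two extreme steps.

**Theorem 4.1.** *For $w=1$, $1\le r\le2$ and every $n\ge1$, a nondecreasing estimator improves $\hat F_0$ everywhere.*

**Proof.** Write $\gamma=c_n>\frac12$, and take

$$A_n(x)=nx-(n-1)x^2,\qquad B_0(x)=-A_n(x).$$

Then $A_j(1)\ge B_j(1)$ for all $j$, and $H\le Cpq$. Substituting $v=1-u$ in the term $j=0$ of (3), we get

$$G(p)=\int_0^1\psi(v-\gamma)\,d\big\{v^{n-1}[p(v-p)_++q(v-q)_+]\big\}.$$

By (2) we may subtract $2pq\,v^{n+1}$ inside the braces. Put

$$h(v)=2pq\,v^2-p(v-p)_+-q(v-q)_+.$$

Since $h(0)=h(1)=0$, integration by parts gives

$$G(p)=\int_0^1v^{n-1}h(v)\,d\psi(v-\gamma).\tag{8}$$

By symmetry assume $p\le q$. Then

$$h(v)=\begin{cases}2pq\,v^2,&v\le p,\\ \frac12p^2+p(q-p)(v-\frac12)+2pq(v-\frac12)^2,&p\le v\le q,\\ (1-4pq)(1-v)+2pq(1-v)^2,&v\ge q.\end{cases}$$

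Consequently, for $\frac12\le v\le1$ and $m(v)=\min(v-\frac12,1-v)$,

$$h(v)\ge2pq\,m(v)^2,\qquad h(v)+h(1-v)\ge4pq\,m(v)^2.\tag{9}$$

If $r=1$, then (8) equals $2\gamma^{n-1}h(\gamma)\ge\eta pq$.

If $1<r\le2$, then (8) equals $\int_0^1h\tau\,dv$, where $\tau(v)=(r-1)v^{n-1}|v-\gamma|^{r-2}$. Because $\gamma>\frac12$ and $r\le2$, we have $\tau(v)\ge\tau(1-v)$ for $v\ge\frac12$. By (9),

$$G(p)\ge\int_{1/2}^1[h(v)+h(1-v)]\,\tau(1-v)\,dv\ge\eta pq.$$

In both cases Lemma 3.1 applies. ∎

*Special case for $r=1$, $n=1$.* Here $c_1=1-c_0=2^{-1/2}\approx.71$. Replace $c_1$ by a number $c>c_1$ when $X_1\le z\le t$, and replace $c_0$ by $1-c$ when $t<z<X_1$. For $p=F(z)\le\frac12$, the derivative of the risk with respect to $c$ is $2p(c-1)$ if $c\le q$, and $2(c-1+pq)$ if $c\ge q$. The case $p\ge\frac12$ is symmetric. Both expressions are negative for $c<\frac34$. The choice $c=\frac34$ therefore lowers the risk whenever $0<F(z)<1$, and leaves it unchanged otherwise.

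## 5. The loss function $\int|F-\hat F|^r\,dF$, where $r>2$

The comparison of $\tau(v)$ with $\tau(1-v)$ now fails, and we alter the two middle steps instead. Put $s=r-1$, and let $\|Y\|=(E|Y|^s)^{1/s}$. The first lemma uses the sign-change argument familiar from the mean–median–mode inequality [5].

**Lemma 5.1.** *If $U$ has the beta distribution with parameters $(\lambda,\nu)$, $1\le\lambda\le\nu$, and mean $m$, then $E\psi(U-m)\ge0$.*

**Proof.** The case $\lambda=\nu$ follows from symmetry, so let $m<\frac12$. Let $f$ be the density and $d(y)=f(m+y)-f(m-y)$. On $(0,m)$ the derivative of $\log[f(m+y)/f(m-y)]$ has the sign of

$$(\lambda-1)m\,\frac{(1-m)^2-y^2}{m^2-y^2}-(\nu-1)(1-m),$$

which is nondecreasing in $y$. Also $d(0)=0$, and $d(y)\ge0$ for $y>m$. Hence there is a $y_0\ge0$ with $(y-y_0)d(y)\ge0$ for almost all $y>0$. Since $\int_0^\infty y\,d(y)\,dy=0$,

$$E\psi(U-m)=\int_0^\infty(y^s-y_0^{s-1}y)\,d(y)\,dy\ge0.\qquad∎$$

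Let $k=\lceil n/2\rceil$ and $l=n+1-k$, and put

$$a=c_{k-1},\quad b=c_k,\quad\tilde a=1-b,\quad\tilde b=1-a,\quad\Delta=b-a.$$

If $n$ is odd, then $l=k$ and $\tilde a=a$. If $n$ is even, then $l=k+1$ and $b=\frac12$. Lemma 5.1 and (2) give $a\ge k/(n+2)$ and $\tilde a\ge l/(n+2)$. Therefore

$$a/b\ge k/(k+1),\qquad\tilde a/\tilde b\ge l/(l+1).\tag{10}$$

Let $V$ and $\tilde V$ be beta variables with parameters $(k,1)$ and $(l,1)$, and define

$$\kappa=\frac{\|(V-a)_+\|}{1-b},\qquad\tilde\kappa=\frac{\|(\tilde V-\tilde a)_+\|}{1-\tilde b}.$$

**Lemma 5.2.** $\kappa\tilde\kappa\le1$.

**Proof.** Let $\mu$ and $\tilde\mu$ be the means of the densities on $(0,1)$ proportional to

$$(1-a-z)_+^{s-1}(1-z)^{k-1}\qquad\text{and}\qquad(1-\tilde a-z)_+^{s-1}(1-z)^{l-1}.\tag{11}$$

We may assume that $\kappa\ge1$ or $\tilde\kappa\ge1$. We first show that then

$$\mu\le\Delta/b,\qquad\tilde\mu\le\Delta/\tilde b.\tag{12}$$

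If $\kappa\ge1$, Hölder's inequality gives

$$1-a-\mu=\frac{E(V-a)_+^s}{E(V-a)_+^{s-1}}\ge\|(V-a)_+\|\ge1-b,$$

so $\mu\le\Delta$. Likewise $\tilde\kappa\ge1$ implies $\tilde\mu\le\Delta$. For odd $n$ we have $\mu=\tilde\mu$, and (12) follows.

For even $n$ we have $b=\frac12$, so it suffices to prove $\tilde\mu\le\mu\le2\tilde\mu$. The ratio of the second density in (11) to the first is nonincreasing, which gives $\tilde\mu\le\mu$. Next, $2\tilde\mu$ is the mean of the density proportional to

$$(1-z)^{s-1}(1-z/2)^k.\tag{13}$$

If $k\ge2$, then $(1-z)^{k-1}/(1-z/2)^k$ is nonincreasing. So is the ratio of the first density in (11) to (13), and $\mu\le2\tilde\mu$. If $k=1$, then $a\ge\frac14$, and the ratio of (13) to $(1-z)^{s-1/2}$ is increasing. Hence

$$\mu=\frac{1-a}{s+1}\le\frac3{4(s+1)}\le\frac1{s+3/2}\le2\tilde\mu.$$

This proves (12).

The function $N(x)=\|(xV-a)_+\|$ is convex, and $N'(1)/N(1)=(1-\mu)/(1-\mu-a)$. Its tangent at $x=1$ therefore vanishes at $a/(1-\mu)$, which is at most $b$ by (12). Thus, for $0\le x\le1$,

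$$\|(xV-a)_+\|\ge\kappa(x-b)_+,\qquad\|(x\tilde V-\tilde a)_+\|\ge\tilde\kappa(x-\tilde b)_+,\tag{14}$$

the second inequality being proved in the same way.

Let $\xi$ and $\tilde\xi$ be beta variables with parameters $(k+1,l)$ and $(l+1,k)$, independent of $V$ and $\tilde V$. Both $\xi V$ and $1-\tilde\xi$ are beta with parameters $(k,l+1)$. So (2), for $j=k-1$, and (14) give

$$\|(\tilde\xi-\tilde b)_+\|=\|(a-\xi V)_+\|=\|(\xi V-a)_+\|\ge\kappa\|(\xi-b)_+\|.$$

In the same way (2), for $j=k$, gives $\|(\xi-b)_+\|\ge\tilde\kappa\|(\tilde\xi-\tilde b)_+\|$. Multiplying the two inequalities proves the lemma. ∎

**Theorem 5.1.** *For $w=1$, $r>2$ and every $n\ge1$, a nondecreasing estimator improves $\hat F_0$ everywhere.*

**Proof.** Take $A_k(x)=\kappa^s\,l\,x^k$ and $B_{k-1}(x)=-k\,x^l$. Then $A_j(1)\ge B_j(1)$ for all $j$. With

$$\varphi(p)=E\psi(pV-a),\qquad\tilde\varphi(q)=E\psi(q\tilde V-\tilde a),$$

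formula (3) becomes

$$G(p)=-p^kq^l[\varphi(p)+\kappa^s\tilde\varphi(q)],\qquad H(p)=(1+\kappa^s)p^kq^l.$$

By continuity and Lemma 3.1 it suffices to show that

$$\varphi(p)+\kappa^s\tilde\varphi(q)<0\qquad\text{for }0\le p\le1.\tag{15}$$

Both $\varphi$ and $\tilde\varphi$ are strictly increasing. By (10) and Lemma 5.1, applied to $1-V$,

$$\varphi(b)=b^sE\psi(V-a/b)\le b^sE\psi(V-EV)\le0.$$

Likewise $\tilde\varphi(\tilde b)\le0$. This proves (15) for $a<p<b$.

Let $p\ge b$, and put $y=(p-a)/(1-a)=1-q/\tilde b>0$. Since

$$pV-a-y(V-a)=aq(V-1)/(1-a)\le0,$$

we have $\varphi(p)\le y^s\varphi(1)<(y\kappa\tilde a)^s$. Since $q\le\tilde a$, Jensen's inequality and (10) give

$$-\tilde\varphi(q)=E(\tilde a-q\tilde V)^s\ge\Big(\tilde a-\frac{ql}{l+1}\Big)^s\ge(y\tilde a)^s.$$

This proves (15) for $p\ge b$.

For $p\le a$, the same argument with the two sides interchanged gives $\varphi(p)<0$ and $\tilde\varphi(q)<-\tilde\kappa^s\varphi(p)$. Now (15) follows from Lemma 5.2. ∎

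## 6. The loss function $\int|F-\hat F|^r/[F(1-F)]\,dF$, where $r\ge1$

Admissible cases occur for this loss, and we need a criterion for them. The criterion below holds for every loss (1). It belongs to the line of argument of Yu [11] and Yu and Chow [14], who approximate an arbitrary estimator by invariant or partially invariant ones. Our proof uses Ramsey's theorem, as Moran, Snir and Manber [7] did to make algorithms depend only on order.

A *pattern* is a vector $\nu=(\nu_0,\dots,\nu_n)$ of nonnegative integers with sum $n+1$. An *array* $e$ assigns a number $e_j(\nu)\in[0,1]$ to each pattern and each $j=0,\dots,n$. Given a probability vector $\pi=(\pi_0,\dots,\pi_n)$, divide $(0,1)$ into consecutive cells of these lengths. For $u=(u_0,\dots,u_n)$ let $\nu(u)$ count the coordinates in each cell, and put

$$R(\pi,e)=n!\sum_{j=0}^n\int_{0<u_0<\dots<u_n<1}\rho\big(u_j-e_j(\nu(u))\big)\,w(u_j)\,du.\tag{16}$$

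The array $e_j(\nu)\equiv c_j$ has $R(\pi,e)=R_0$ for all $\pi$.

**Lemma 6.1.** *If no other array satisfies $R(\pi,e)\le R_0$ for all $\pi$, then $\hat F_0$ is admissible.*

**Proof.** Suppose $\hat F$ has risk at most $R_0$ everywhere and less than $R_0$ at $F_*$. Truncate $\hat F$ to $[0,1]$, and then average it over its randomization and over permutations of the sample. By convexity this does not increase the risk.

For $0<y_0<\dots<y_n<1$, let $d_j(y)$ be the estimate at $F_*^{-1}(y_j)$ when the sample consists of the other points $F_*^{-1}(y_h)$. If $F$ is a continuous c.d.f. on $(0,1)$, then $R(F\circ F_*,\hat F)$ is given by (16) with $e_j(\nu(u))$ replaced by

$$d_j\big(F^{-1}(u_0),\dots,F^{-1}(u_n)\big).\tag{17}$$

Since $R(F_*,\hat F)<R_0$, there are $j_0$ and $\eta>0$ such that the set $E=\{|d_{j_0}-c_{j_0}|>\eta\}$ has positive measure.

Fix an integer $i>n$. We use the product Ramsey theorem [4], applied once for each pattern, in the following form. For a given number of colours there is an $M$ with this property: whenever the $(n+1)$-subsets of a union of $n+1$ disjoint $M$-sets are coloured, one can keep $i$ points of each $M$-set so that the colour of a subset of the kept points depends only on how many points it takes from each set.

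Take the $M$ belonging to $(i+1)^{n+1}$ colours. By the Lebesgue density theorem there are intervals $I_0<\dots<I_n$ such that $E$ fills more than the fraction $1-M^{-(n+1)}$ of their product. Choose $M$ independent uniform points in each interval. With positive probability, every tuple having one point from each interval lies in $E$. With probability one, every increasing $(n+1)$-tuple of chosen points is a Lebesgue point of all the $d_j$. Fix a choice with both properties.

Colour each increasing tuple $y$ by $(\lfloor i\,d_j(y)\rfloor)_{j=0}^n$, and keep $i$ points in each interval as above. Let $e^{(i)}_j(\nu)$ be the value of $d_j$ at one kept tuple of pattern $\nu$. Its value at any other such tuple differs by at most $1/i$. Along a subsequence $e^{(i)}$ converges to an array $e$, and

$$|e_{j_0}(1,\dots,1)-c_{j_0}|\ge\eta.$$

Given $\pi$, let $F_i$ spread mass $\pi_h/i$ uniformly over an interval of length $\delta_i$ centred at each kept point of $I_h$. Choose $\delta_i$ so small that these intervals are disjoint and that, on every cube formed from $n+1$ different ones, the mean absolute deviation of each $d_j$ from its value at the centre is below $1/i$.

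The probability that two of $n+1$ observations from $F_i$ fall in the same small interval is at most $(n+1)^2/i$. Hence (17), with $F=F_i$, converges in measure to $e_j(\nu(u))$ along the subsequence. Fatou's lemma gives $R(\pi,e)\le R_0$. As $\pi$ was arbitrary, this contradicts the hypothesis. ∎

We verify the hypothesis in steps, as in the stepwise Bayes method (compare [2], [3]). Suppose $R(\pi,e)\le R_0$ for all $\pi$.

- If 0 is not free, then $e_0(\nu)=0$ for every $\nu$. Otherwise (16) would be infinite for a $\pi$ which is positive exactly on the cells occupied by $\nu$. Similarly $e_n(\nu)=1$ if $n$ is not free.
- If $\nu$ occupies one cell, put all the mass on that cell. Uniqueness of the $c_j$ gives $e_j(\nu)=c_j$.
- Suppose $e_j(\nu)=c_j$ for all patterns occupying fewer than $m$ cells, and let $\pi$ be carried by $m$ cells. Then only the patterns occupying all of these cells contribute to $R(\pi,e)-R_0$.

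We shall also use the following fact. If $g\ge0$ is integrable and positive near $c$, and $\int\psi(u-c)g\,du=0$, then $c$ is the only minimizer of $x\mapsto\int\rho(u-x)g\,du$.

**Theorem 6.1.** *Let $\rho(z)=|z|^r$ with $r\ge1$, and $w=u^\alpha(1-u)^\beta$ with $\alpha,\beta\in\{0,-1\}$. If $1\le n\le|\alpha|+|\beta|$, then $\hat F_0$ is admissible. If $n>|\alpha|+|\beta|$, a nondecreasing estimator improves it everywhere. In particular, for $w=1/[u(1-u)]$ it is admissible exactly when $n\le2$.*

**Proof.** Suppose first that $n'=n+\alpha+\beta\ge1$. For $j'=j+\alpha\in\{0,\dots,n'\}$ we have $f_j=u^{j'}(1-u)^{n'-j'}$. So $f_j$, $c_j$ and $\sigma_j$ are those of index $j'$ in the unweighted problem with $n'$ observations. Since $j\ge j'$ and $n-j\ge n'-j'$, the polynomials used for that problem in Section 4 or 5 are permitted here. They give the same $G$ and $H$, and Lemma 3.1 applies.

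In the remaining cases we verify the hypothesis of Lemma 6.1. If $n=1$ and $\alpha=\beta=-1$, no index is free and nothing remains to be checked. In the other cases there is one free index, and its constant is $\frac12$. Write $\delta(u,x)=\rho(u-x)-\rho(u-\frac12)$.

Let $n=1$ and $w=1/u$; the weight $1/(1-u)$ is symmetric. For two cells of lengths $p$ and $q$, the one remaining entry $x$ of the array satisfies

$$p\int_p^1\delta(u,x)\frac{du}u\le0.$$

The integral $\int_p^1\psi(u-\frac12)\,du/u$ is positive at $p=\frac12$ and tends to $-\infty$ as $p\to0$. Taking for $p<\frac12$ a zero of this integral gives $x=\frac12$.

Let $n=2$ and $w=1/[u(1-u)]$. For two given cells let $x$ and $x'$ be the entries $e_1(\nu)$ for the occupation numbers $(1,2)$ and $(2,1)$. Adding the inequalities for the lengths $(p,q)$ and $(q,p)$ gives

$$\int_0^1\delta(u,x)g(u)\,du+\int_0^1\delta(u,x')g(1-u)\,du\le0,\qquad g(u)=\frac{p\,1_{u>p}+q\,1_{u>q}}u.$$

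The quantity $p^{-1}\int\psi(u-\frac12)g\,du$ is positive at $p=\frac12$ and tends to $-\infty$ as $p\to0$. Taking a zero $p<\frac12$ gives $x=x'=\frac12$. Finally, three cells of equal length give $\int_{1/3}^{2/3}\delta(u,x)w\,du\le0$ for $x=e_1(1,1,1)$. By the symmetry of $w$, again $x=\frac12$. ∎

## 7. The loss function $\int(F-\hat F)^2\,w(F)\,dF$

For squared error and integrable $w$, inadmissibility holds from a sample size that does not depend on the weight.

**Theorem 7.1.** *Let $\rho(z)=z^2$.*

*(a) If $w$ is positive and integrable and $n\ge3$, some estimator, not asserted to be monotone, improves $\hat F_0$ everywhere.*

*(b) If $w=u^\alpha(1-u)^\beta$ with $\alpha,\beta\ge-1$ and $n\ge3$, a nondecreasing estimator does so.*

*(c) There is a weight, continuous on $[0,1]$ and positive on $(0,1)$, for which $\hat F_0$ is admissible when $n=2$.*

**Proof of (a).** Take $A_j(x)=\theta_jx$ for $j\ge1$ and $B_j(x)=\tilde\theta_jx$ for $j\le n-1$. Define polynomials $Q$ and $\tilde Q$ by

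$$uQw=\sum_j\theta_j\sigma_j,\qquad(1-u)\tilde Qw=\sum_j\tilde\theta_j\sigma_j.\tag{18}$$

Then

$$G(p)=p\int_p^1Qw\,du+q\int_0^p\tilde Qw\,du,\tag{19}$$

and $H\le C\big(p\int_p^1w+q\int_0^pw\big)$. The $\sigma_j$ are linearly independent. By a count of dimensions, $Q$ and $\tilde Q$ may therefore be any polynomials of degree at most $n$ such that

$$\int_0^1uQw\,du=0,\qquad\int_0^1(1-u)\tilde Qw\,du=0.\tag{20}$$

Let $P$ be the monic quadratic orthogonal to $1$ and $u$ with respect to $w$. It has two simple zeros in $(0,1)$. Hence $\int_0^pPw$ is positive up to a point $x\in(0,1)$ and negative after it. The choice $Q=(1-x)P$, $\tilde Q=xP$ satisfies (20), and (19) becomes

$$G_0(p)=(x-p)\int_0^pPw\,du.$$

This is positive except at $p=x$. It is at least $\eta\int_0^pw$ near 0, and at least $\eta\int_p^1w$ near 1.

The three functionals $\int_0^1uQw$, $\int_0^1Qw$ and $\int_x^1Qw$ are linearly independent on polynomials of degree at most three. Indeed, a nonzero function $\lambda_0+\lambda_1u+\lambda_21_{u>x}$ changes sign at most three times, so it has a positive integral against $Qw$ for some such $Q$. We can thus find a $Q$ satisfying (20) with $\int_0^1Qw=\int_x^1Qw=1$. Similarly we find a $\tilde Q$ with $\int_0^1\tilde Qw=\int_0^x\tilde Qw=1$.

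Call the resulting function (19) $G_1$. It equals 1 at $x$. It is at least $\frac12p-C\int_0^pw$ near 0, and at least $\frac12q-C\int_p^1w$ near 1. For small $\varepsilon>0$ it follows that $G_0+\varepsilon G_1\ge\eta H$ on $(0,1)$, for some $\eta>0$. Lemma 3.1 applies. ∎

**Proof of (b).** Use (18) with only the indices $1\le j\le n-1$. The corresponding polynomials $\sigma_j/w$ form a basis of the polynomials of degree at most $n+1$ which are divisible by $u(1-u)$ and have integral zero against $w$. Let $W=u^{\alpha+2}(1-u)^{\beta+2}$, and define

$$Qw=\big((1-u)W\big)'',\qquad\tilde Qw=(uW)''.$$

Both $uQ$ and $(1-u)\tilde Q$ are $u(1-u)$ times a quadratic, and (20) holds by integration by parts. So this choice is permitted for $n\ge3$. Formula (19) gives

$$G(p)=-p\,(qW)'+q\,(pW)'=W(p)>0.$$

Subtracting the two equations (18) gives $\sum_j(\theta_j-\tilde\theta_j)\sigma_j=-2W'$. Since

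$$(n+\alpha+\beta+2)\,\sigma_j=-\big[u^{j+\alpha+1}(1-u)^{n-j+\beta+1}\big]',$$

we obtain

$$\theta_j-\tilde\theta_j=2(n+\alpha+\beta+2)\binom{n-2}{j-1}>0.$$

Now decrease $\theta_1$ and increase $\tilde\theta_{n-1}$ by a small $\varepsilon$. This preserves $\theta_j>\tilde\theta_j$, and adds $\varepsilon G_1$ to $G$, where

$$G_1(p)=-p\int_p^1\frac{\sigma_1}u\,du+q\int_0^p\frac{\sigma_{n-1}}{1-u}\,du.$$

Put $H_1(p)=p\int_p^1f_1\,du/u$. Near 0 we have $H_1\ge\eta p$ and $H\le CH_1$, and the second term of $G_1$ is $O(p^2)$. Hence

$$\lim_{p\to0}\frac{G_1(p)}{H_1(p)}=\frac{\alpha+2}{n+\alpha+\beta+2}-\frac{\alpha+1}{n+\alpha+\beta+1}>0.$$

The same argument applies at 1. On the compact interval that remains, $W+\varepsilon G_1>0$ for small $\varepsilon$. Lemma 3.1 applies. ∎

**Proof of (c).** Consider probability densities $w$ which are continuous on $[0,1]$, symmetric about $\frac12$, and zero exactly at 0 and 1. Let $m=\int|u-\frac12|w$ and $v=\int(u-\frac12)^2w$.

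The difference $m-v/(v+\frac14)$ equals $\frac3{16}-\frac16>0$ for $w=6u(1-u)$. It is close to $\frac14-\frac13<0$ when $w$ approximates the distribution with masses $\frac14,\frac12,\frac14$ at $0,\frac12,1$. Some mixture of two such densities therefore satisfies

$$m=v/(v+\tfrac14).\tag{21}$$

Take this $w$ and $n=2$. Then $(c_0,c_1,c_2)=(\frac12-m,\frac12,\frac12+m)$. The function $T(p)=\int_0^p(u-c_0)w\,du$ is negative on $(0,\frac12)$, zero at $\frac12$, and positive on $(\frac12,1)$. We verify the hypothesis of Lemma 6.1 by the steps of Section 6.

For two cells of lengths $p$ and $q$, the difference $\Phi(p)=R(\pi,e)-R_0\le0$ is a sum of six terms

$$\int_0^1\big[(u-e_j(\nu))^2-(u-c_j)^2\big]\,g_{j\nu}(u)\,w(u)\,du.\tag{22}$$

For the occupation numbers $(1,2)$ and $j=0,1,2$, the factors $g_{j\nu}$ are

$$q^2\,1_{u<p},\qquad2p(1-u)\,1_{u>p},\qquad2p(u-p)_+.$$

Those for $(2,1)$ are their mirror images.

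Let $\lambda=(m-2v)/(8v)$, which is positive. Then

$$\Phi(\tfrac12)+\lambda\lim_{p\to0}\Phi(p)/p+\lambda\lim_{p\to1}\Phi(p)/q\le0.$$

Since $w$ vanishes at 0 and 1, the left side is again a sum of six terms (22). Their factors are

$$\tfrac14\,1_{u<1/2},\qquad(1-u)(1_{u>1/2}+2\lambda),\qquad(u-\tfrac12)_++2\lambda u,$$

together with their mirror images. The integrals of $(u-c_j)w$ against these three factors are, respectively,

$$\tfrac14T(\tfrac12),\qquad\frac m4-\frac v2-2\lambda v,\qquad\frac{m\,[4v-m(4v+1)]}{8v}.$$

All three vanish, the last by (21). Each of the six terms is thus a positive multiple of $(e_j(\nu)-c_j)^2$, and so $e_j(\nu)=c_j$.

For three cells, add the inequalities for $(\pi_0,\pi_1,\pi_2)$ and $(\pi_2,\pi_1,\pi_0)$. This gives three terms (22). The factor for $j=1$ is symmetric about $\frac12$, and the factors for $j=0$ and $j=2$ are mirror images. The integral of $(u-c_0)w$ against the factor for $j=0$ is

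$$2\pi_1\big[\pi_2T(\pi_0)+\pi_0T(\pi_2)\big].$$

This is negative when $\pi_0=\pi_2<\frac12$. It is positive when $\pi_0=\frac34$ and $\pi_2$ is small, because $T(p)=o(p)$. It therefore vanishes at some $\pi$ with positive coordinates. At that $\pi$ each term is a positive multiple of $(e_j(1,1,1)-c_j)^2$. Hence $e_j(1,1,1)=c_j$, and Lemma 6.1 gives admissibility. ∎
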